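\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Accuracy of Frozen Fisher Steering from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pre-logit steering controls a frozen language model by shifting its last
hidden state at each position. Entesari, Zhang, Khashabi, and Fazlyab showed
that a fixed Fisher-quadratic penalty on these shifts reproduces the gradient
of the sequence-level Kullback--Leibler (KL) divergence up to an explicit
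second-order error. Their proof treats three sources of error by three
different arguments. We give a short, self-contained proof in which all three
follow from one Cauchy--Schwarz estimate for the score function. It recovers
every inequality in their theorem with the same or a smaller constant. It also
removes the vocabulary size and the generation horizon from the constants:
for a steering sequence $u$, the error in the whole gradient is at most
$5\rho^3\|u\|^2$, where $\rho$ is the largest row norm of the language-model
head.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model can be adapted to a new reward without retraining by
\textit{pre-logit steering}, in which a vector is added to the input of the
language-model (LM) head at every position~\cite{kanai}. The resulting drift
from the original model is naturally measured by the KL divergence between
whole responses. Its gradient is awkward to estimate, because a change to one
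token also changes the contexts of all later tokens.

Entesari et al.~\cite{misvo} replace this divergence by a quadratic form in
Fisher matrices that are computed once, under the unsteered model. Their main
theorem~\cite[Theorem~2]{misvo} bounds three resulting errors, caused by
freezing the token distribution, freezing the prefix distribution, and
dropping the effect of a token on its successors. Their proof, the only one we
know, has a separate mechanism for each. The first error is handled by
Lipschitz estimates for the softmax and for the categorical covariance matrix.
The second is handled by telescoping through hybrid autoregressive
distributions. The third rests on an integral formula for the token-level KL
divergence.

We observe that the three errors are instances of one question: how fast can
steering move the expectation of a bounded scalar function? The
Cram\'er--Rao argument answers this in a few lines. The inequality is
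classical, and what is new here is the reduction of the entire theorem to it.
Appendix~\ref{sec:related} gives the sources of the ingredients. This note
contributes the following.

\begin{itemize}[topsep=2pt,itemsep=2pt,leftmargin=*]
\item \textbf{One estimate for all errors.}
We derive the theorem from Proposition~\ref{prop:sens} alone, with no matrix
perturbation lemmas, hybrid distributions, or integral formula for KL. The
gradient decomposition on which it relies (Theorem~\ref{thm:decomp}) takes one
differentiation. No result of~\cite{misvo} is assumed.

\item \textbf{Constants free of vocabulary and horizon.}
The same proof removes a factor equal to the square root of the vocabulary
size, replaces the spectral norm of the head by its largest row norm, and
controls all positions simultaneously (Theorem~\ref{thm:main}).
\end{itemize}

\section{Problem Setup}
\label{sec:setup}

We use the model of~\cite{misvo}. The prompt is fixed and omitted from the
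notation. A response is a sequence $y\in\{1,\dots,V\}^T$, and the hidden state
$h_t\in\R^d$ is an arbitrary fixed function of the prefix $y_{<t}$. The LM
head consists of $b\in\R^V$ and a matrix $W\in\R^{V\times d}$ with rows
$w_1^\top,\dots,w_V^\top$. Norms are Euclidean for vectors and spectral for
matrices. Since $w_i=W^\top e_i$,
\[
\rho:=\max_i\|w_i\|\;\le\;B_W:=\sigma_{\max}(W).
\]

\paragraph{Steered policy.}
A steering sequence $u=(u_1,\dots,u_T)\in\R^{dT}$ defines
\[
\pi_u^t:=\softmax\bigl(W(h_t+u_t)+b\bigr),
\qquad
\pi_u(y):=\prod_{t=1}^T\pi_u^t(y_t).
\]
The reference policy is $\pi_0$. We write $\E_u$ for expectation over
$y\sim\pi_u$, and $\E_u^t$ for expectation over one token $i\sim\pi_u^t$ with
the prefix held fixed. The stacked vectors $u_{<t}$ and $u_{>t}$ collect the
blocks before and after position $t$.

\paragraph{KL divergence and its surrogates.}
The exact penalty and the token-level Fisher matrix are
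\[
K(u):=\KL(\pi_u\|\pi_0),
\qquad
F_t(u_t):=W^\top\bigl(\diag(\pi_u^t)-\pi_u^t(\pi_u^t)^\top\bigr)W.
\]
The matrix $F_t(u_t)$ depends on the prefix. The three averages to be compared
are
\[
\tilde F_t^u:=\E_u[F_t(u_t)],
\qquad
\bar F_t^u:=\E_u[F_t(0)],
\qquad
\bar F_t:=\E_0[F_t(0)].
\]
The frozen penalty $\frac12\sum_t u_t^\top\bar F_tu_t$ has gradient
$\bar Fu:=(\bar F_1u_1,\dots,\bar F_Tu_T)$.

\section{Fisher Surrogates and Score Sensitivity}
\label{sec:results}

This section states the sensitivity bound and the two theorems. All proofs
are in Appendix~\ref{app:proofs}.

\subsection{From token scores to a sensitivity bound}

By the definition of the softmax, the log-ratio and the score at position $t$
are
\begin{align}
r_t&:=\log\frac{\pi_u^t(y_t)}{\pi_0^t(y_t)}
=\ip{u_t}{w_{y_t}}-\log\E_0^t\bigl[e^{\ip{u_t}{w_i}}\bigr],
\label{eq:ratio}\\
s_t&:=\nabla_{u_t}\log\pi_u^t(y_t)=w_{y_t}-\E_u^t[w_i].
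\label{eq:score}
\end{align}
Only the $t$-th factor of $\pi_u(y)$ involves $u_t$, so
$s:=(s_1,\dots,s_T)=\nabla_u\log\pi_u(y)$. Given $y_{<t}$, the score $s_t$ has
mean zero and covariance $F_t(u_t)$. Hence, for every scalar function $g$ of
$y_{<t}$ and every $v\in\R^d$,
\begin{gather}
\E_u[g\,s_t]=0,
\label{eq:orth}\\
0\le v^\top F_t(u_t)v
=\E_u^t\bigl[\ip{v}{w_i}^2\bigr]-\bigl(\E_u^t\ip{v}{w_i}\bigr)^2
\le\rho^2\|v\|^2.
\label{eq:var}
\end{gather}

\begin{proposition}[Sensitivity of bounded expectations]
\label{prop:sens}
Fix $u$, and let $f$ be a real function of the response with $|f|\le M$. Then
\begin{equation}
\label{eq:sens}
\bigl\|\E_u[f\,s]\bigr\|\le\rho M,
\qquad
\bigl|\E_u f-\E_0 f\bigr|\le\rho M\|u\|.
\end{equation}
\end{proposition}

The horizon and the hidden states are arbitrary. The proposition therefore
also applies to a single token after a fixed prefix, with $\|u_t\|$ in place
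of $\|u\|$, and to the prefix $y_{<t}$, with $\|u_{<t}\|$ in place of $\|u\|$.

\subsection{Sequence-level KL gradient}

The following identity is~\cite[Theorem~1]{misvo}. We reprove it in
Appendix~\ref{app:decomp}.

\begin{theorem}[Gradient decomposition]
\label{thm:decomp}
For all $u$ and $t$,
\[
\nabla_{u_t}K(u)=\tilde F_t^uu_t+g_t^{\mathrm{suffix}}(u),
\qquad\text{where}\quad
g_t^{\mathrm{suffix}}(u):=\E_u\Bigl[s_t\sum_{\tau>t}r_\tau\Bigr].
\]
\end{theorem}

\subsection{Error of the frozen surrogate}

\begin{theorem}[Surrogate error bounds]
\label{thm:main}
For all $u$ and $t$,
\begin{align}
\|\tilde F_t^u-\bar F_t^u\|&\le3\rho^3\|u_t\|,
\label{eq:token}\\
\|\bar F_t^u-\bar F_t\|&\le\rho^3\|u_{<t}\|,
\label{eq:prefix}\\
\|g_t^{\mathrm{suffix}}(u)\|&\le\rho^3\|u_{>t}\|^2,
\label{eq:suffix}\\
\|\nabla_{u_t}K(u)-\bar F_tu_t\|
&\le3\rho^3\|u_t\|^2+\rho^3\|u_t\|\,\|u_{<t}\|+\rho^3\|u_{>t}\|^2.
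\label{eq:block}
\end{align}
In addition, the stacked gradient satisfies
\begin{equation}
\label{eq:stacked}
\|\nabla K(u)-\bar Fu\|\le5\rho^3\|u\|^2.
\end{equation}
\end{theorem}

\paragraph{Recovering the original theorem.}
Theorem~2 of~\cite{misvo} asserts \eqref{eq:token}--\eqref{eq:block} with
$B_W$ in place of $\rho$ and $\sqrt V\sum_{\tau<t}\|u_\tau\|$ in place of
$\|u_{<t}\|$. These are larger quantities, so each of its inequalities
follows. It concludes that $\nabla_{u_t}K(u)=\bar F_tu_t+O(\|u\|^2)$ for fixed
$T$, which follows from \eqref{eq:stacked}. The coefficient of $\|u\|^2$
obtained there is $\bigl(4+\frac12\sqrt{V(t-1)}\bigr)B_W^3$ for a single
position, compared with $5\rho^3$ here for all positions together.

\begin{remark}[Sharpness]
\normalfont
Only the numerical constant in \eqref{eq:stacked} can be improved in general.
Take $T=d=1$, $V=2$, $W=(\rho,-\rho)^\top$, and reference logits
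$(\beta,-\beta)$ with $\tanh\beta=\frac12$. Then
$F_1(u)=\rho^2\bigl(1-\tanh^2(\beta+\rho u)\bigr)$, and
Theorem~\ref{thm:decomp} gives
\[
K'(u)-\bar F_1u=\bigl(F_1(u)-F_1(0)\bigr)u=-\tfrac34\rho^3u^2+O(u^3).
\]
\end{remark}

\section{Conclusion}

The accuracy of the frozen Fisher gradient comes from one property of
pre-logit steering: the score has variance at most $\rho^2$ in every unit
direction, however long the response is. Using this property directly
shortens the proof and makes the constants independent of $V$ and $T$.

\paragraph{Limitations.}
We have not optimized the numerical constants. Although the constants do not
involve $T$, the norm $\|u\|$ grows with $T$ if every position is steered by a
fixed amount. As in~\cite{misvo}, the bounds are informative only for small
steering, and they concern the population matrices $\bar F_t$ rather than
their sample estimates.

\appendix

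\section{Related Work}
\label{sec:related}

\paragraph{Fisher-regularized steering.}
The closest work is~\cite{misvo}, to which the surrogates,
Theorem~\ref{thm:decomp}, and the original form of Theorem~\ref{thm:main} are
due. We keep its division of the error into three parts, and its device of
replacing each later log-ratio by a token-level KL divergence through
conditioning. Our proof differs in how the three parts are bounded.

\paragraph{Sequence-level KL gradients.}
The score-function formula for differentiating an expectation is
standard~\cite{williams}. Tang and Munos~\cite{tang} use it to separate the
token-level part of the KL gradient from the effect on later tokens, and Amini
et al.~\cite{amini} give a Rao--Blackwellized form. Our proof of
Theorem~\ref{thm:decomp} is this known calculation, specialized to logits that
are affine in $u_t$.

\paragraph{Sensitivity bounds.}
Proposition~\ref{prop:sens} is a case of the Cram\'er--Rao
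inequality~\cite{rao,cramer}, which Dupuis et al.~\cite{dupuis} use as a
sensitivity bound for stochastic processes. Orthogonality of per-step scores
and bounded-feature estimates for softmax policies are familiar in policy
gradient theory~\cite{papini,yuan}. Li et al.~\cite{li} bound the shift in the
prefix distribution by Pinsker's inequality and the KL chain rule. This gives
square-root growth in the prefix length, of the same kind as in
\eqref{eq:prefix}.

\section{Theoretical Results}
\label{app:proofs}

All expectations are finite sums, so they can be differentiated term by term.

\subsection{Proof of Proposition~\ref{prop:sens}}

\begin{proof}
Let $a=(a_1,\dots,a_T)$ be a unit vector. For $\tau<t$, the quantity
$\ip{a_\tau}{s_\tau}$ is a function of $y_{<t}$. By \eqref{eq:orth}, the cross
terms in $\E_u\bigl[\ip{a}{s}^2\bigr]$ vanish, and by \eqref{eq:var},
\[
\E_u\bigl[\ip{a}{s}^2\bigr]=\sum_{t}\E_u\bigl[a_t^\top F_t(u_t)a_t\bigr]\le\rho^2 .
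\]
Cauchy--Schwarz gives $\E_u[f\ip{a}{s}]\le\rho M$, and maximizing over $a$
proves the first inequality. With $f$ held fixed,
$\nabla_u\E_uf=\E_u[f\,s]$. Thus $u\mapsto\E_uf$ has gradient of norm at most
$\rho M$ everywhere, which proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decomp}}
\label{app:decomp}

\begin{proof}
Let $k_t:=\KL(\pi_u^t\|\pi_0^t)=\E_u[r_t\mid y_{<t}]$. Subtracting this
conditional mean from \eqref{eq:ratio} gives $r_t=k_t+s_t^\top u_t$.
Differentiating $K(u)=\sum_y\pi_u(y)\sum_\tau r_\tau$ by the product rule, we
get
\[
\nabla_{u_t}K(u)
=\E_u\Bigl[s_t\Bigl(1+\sum_\tau r_\tau\Bigr)\Bigr]
=\E_u\Bigl[s_t\Bigl(1+\sum_{\tau<t}r_\tau+k_t\Bigr)\Bigr]
+\E_u[s_ts_t^\top]\,u_t+g_t^{\mathrm{suffix}}(u).
\]
The first term on the right is zero by \eqref{eq:orth}, and
$\E_u[s_ts_t^\top]=\tilde F_t^u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

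\begin{proof}
The matrices in \eqref{eq:token} and \eqref{eq:prefix} are symmetric, so it
suffices to bound their quadratic forms at a unit vector $v\in\R^d$.

\paragraph{Step 1: The token distribution.}
Fix the prefix and put $\phi(i):=\ip{v}{w_i}$, so that $|\phi|\le\rho$. Use
\eqref{eq:var}, and apply Proposition~\ref{prop:sens} for one token to
$\phi^2$ and to $\phi$:
\[
\bigl|v^\top\bigl(F_t(u_t)-F_t(0)\bigr)v\bigr|
\le\bigl|\E_u^t[\phi^2]-\E_0^t[\phi^2]\bigr|
+2\rho\,\bigl|\E_u^t\phi-\E_0^t\phi\bigr|
\le3\rho^3\|u_t\|.
\]
Averaging over $y_{<t}\sim\pi_u$ gives \eqref{eq:token}.

\paragraph{Step 2: The prefix distribution.}
The function $f:=v^\top F_t(0)v$ of $y_{<t}$ satisfies $|f|\le\rho^2$ by
\eqref{eq:var}. Proposition~\ref{prop:sens} for the prefix gives
\eqref{eq:prefix}:
\[
\bigl|v^\top(\bar F_t^u-\bar F_t)v\bigr|=|\E_uf-\E_0f|\le\rho^3\|u_{<t}\|.
\]

\paragraph{Step 3: The suffix term.}
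Fix $y_{<\tau}$ and put $\psi(i):=\ip{u_\tau}{w_i}$, so that
$|\psi|\le\rho\|u_\tau\|$. By \eqref{eq:ratio}, Jensen's inequality, and
Proposition~\ref{prop:sens} for one token,
\begin{equation}
\label{eq:kl}
0\le k_\tau=\E_u^\tau\psi-\log\E_0^\tau[e^{\psi}]
\le\E_u^\tau\psi-\E_0^\tau\psi\le\rho^2\|u_\tau\|^2.
\end{equation}
For $\tau>t$, the score $s_t$ is a function of $y_{<\tau}$, so
$\E_u[s_tr_\tau]=\E_u[s_tk_\tau]$. Hence $g_t^{\mathrm{suffix}}(u)$ is the
$t$-th block of $\E_u[f\,s]$ with $f:=\sum_{\tau>t}k_\tau$. Since
$|f|\le\rho^2\|u_{>t}\|^2$, the first inequality in \eqref{eq:sens} gives
\eqref{eq:suffix}.

\paragraph{Step 4: The full gradient.}
By Theorem~\ref{thm:decomp},
\begin{equation}
\label{eq:error}
\nabla_{u_t}K(u)-\bar F_tu_t
=(\tilde F_t^u-\bar F_t)u_t+g_t^{\mathrm{suffix}}(u),
\end{equation}
so Steps 1--3 and the triangle inequality give \eqref{eq:block}.

For \eqref{eq:stacked}, stack \eqref{eq:error} over $t$. Steps 1 and 2 show
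that $\|\tilde F_t^u-\bar F_t\|\le4\rho^3\|u\|$ for every $t$, so the first
terms form a vector of norm at most $4\rho^3\|u\|^2$. By \eqref{eq:orth},
$\E_u[s_tk_\tau]=0$ for $\tau\le t$, so the suffix terms form the vector
$\E_u[f\,s]$ with $f:=\sum_{\tau=1}^Tk_\tau$. Its norm is at most
$\rho^3\|u\|^2$ by \eqref{eq:kl} and \eqref{eq:sens}. Adding the two bounds
gives \eqref{eq:stacked}.
\end{proof}

\end{document}
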